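# Optimal spot volatility filtering at a fixed sampling frequency when forward variance is a Laplace transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The current spot volatility is estimated when the sampling interval $\Delta$ is fixed and only the number $2n$ of past returns grows. The model is stationary, with constant drift, arbitrary leverage and centered noise of known finite memory. A single non-parametric estimator is shown to converge to the optimal filter of the true, unknown model. Besides finite fourth moments, it requires only that the forward variance curve be a mixture of damped oscillations whose frequencies have an upper bound smaller than the Nyquist frequency. The result fails at the Nyquist frequency. Under exponential moment bounds, the minimax excess mean squared error over the best of $d$ given estimators is then determined. If the curve mixes real exponentials with rates at most a known $\Lambda$, and $2\le d\le e^{n/\log n}$, this excess is $(\log d/n)^{\alpha}$ up to powers of $\log n$, where $\alpha=(4/\pi)\arctan e^{-\Lambda\Delta/2}$. If the rates have the power tail of a rough volatility with index $H$, and $2\le d\le n$, it is of order $(\log\log n)^{-2H}$.

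*JEL Classification:* C14, C58

*Keywords:* Laplace transform; Spot volatility; Filtering; Aggregation; Minimax rate; Microstructure noise

## 1. Introduction

Non-parametric estimators of the instantaneous volatility are usually justified by letting the sampling interval shrink (see, e.g., Foster and Nelson, 1996; Fan and Wang, 2008; Malliavin and Mancino, 2009; Kristensen, 2010). Curato et al. (2018) used the Laplace transform to build a *global* estimator, which processes a long price history and is designed to remain accurate at the current time. Their consistency theorem lets the span grow, but it also needs a vanishing mesh. The behavior under noise and the choice of the tuning parameters are studied there by simulation.

That work raises a basic question: what can a long history do for the estimation of the current volatility if the sampling interval $\Delta$ does not shrink? Consistency is then impossible in general. The natural target is the *optimal filter*, that is, the conditional mean of the current volatility given all past returns under the true model. No estimator has a smaller mean squared error. Learning this filter is not a standard regression problem, because the variable to be fitted is never observed. Squared returns measure averages of the volatility, and the bias caused by averaging does not disappear as the sample grows.

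The optimality results known to us avoid this difficulty. Nelson and Foster (1994) derive filters that are optimal for a known model as $\Delta\to0$. Figueroa-López and Li (2020) and Figueroa-López and Wu (2024) find optimal kernels, and Mancino et al. (2022) obtain the optimal rate for the Fourier estimator under noise, again as $\Delta\to0$. For fixed $\Delta$, the filter is normally computed from a fitted parametric model; Genon-Catalot et al. (2000) study inference in that setting.

We prove that neither a vanishing mesh nor a parametric model is needed. We consider stationary models with constant drift, finite fourth moments and centered noise of finite memory. The key assumption is that the forward variance curve is a Laplace transform, that is, a mixture of exponentials $e^{-zt}$. Their decay rates may be arbitrarily large, but their frequencies must be bounded by a number smaller than $\pi/\Delta$. One estimator then converges to the optimal filter in every such model. No mixing, Markov or no-leverage condition is used, and the threshold $\pi/\Delta$ is sharp.

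The main result measures the cost of not knowing the model. Suppose that the exponentials are real with rates at most $\Lambda$, and that returns and volatility have exponential moments. We ask how closely an estimator based on $2n$ returns can match the best of $d$ given estimators. In regression with an observed response, the answer is $\log d/n$ (Tsybakov, 2003). For the spot volatility, up to powers of $\log n$, it is

$$
\Big(\frac{\log d}{n}\Big)^{\alpha},\qquad \alpha=\frac4\pi\arctan e^{-\Lambda\Delta/2}. \tag{1}
$$

The rate is therefore polynomial at every sampling frequency, and (1) gives the exact exponent at which span can be traded for frequency. This exponent cannot be improved even for multi-factor diffusions without leverage or noise. If the rates are unbounded, with the power tail typical of rough volatility, the cost decreases only as a power of $\log\log n$.

Several ingredients come from earlier work. The closest is Patton (2011), who ranks estimators of the daily quadratic variation by means of leads of an unbiased proxy, under a random walk or autoregressive specification. We also use leads, but the target is instantaneous and its dynamics are infinite-dimensional. Stanton (1997) extrapolates conditional moments of an observed diffusion to horizon zero, and Fan and Zhang (2003) show that the variance of this device grows exponentially with its order. The aliasing problem is discussed by Hansen and Sargent (1983), and Hansen and Scheinkman (1995) show that reversibility removes it for observed Markov processes. Universal prediction of an observed series is treated by Morvai et al. (1996). Weissman et al. (2007) reduce filtering through a known discrete channel to prediction. Power laws with harmonic measure exponents are familiar in analytic continuation (Trefethen, 2020; see Brown and Grabovsky, 2024, for Laplace transforms). To our knowledge, the convergence to the optimal filter at fixed $\Delta$ and the rate (1) are new.

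Section 2 states the assumptions and an exact identity for the bias of a family of proxies. Section 3 defines the estimator and gives its asymptotic properties. Section 4 applies the results to bandwidth selection, and Section 5 concludes. Appendix A contains the proofs and Appendix B two lemmas from complex analysis.

## 2. The Laplace representation of forward variance

On a filtered probability space $(\Omega,(\mathcal F_t)_{t\in\mathbb R},P)$, let the efficient log-price satisfy

$$
dp(t)=\sigma(t)\,dW(t)+b\,dt,
$$

where $W$ is a Brownian motion, $\sigma$ is progressively measurable and $b$ is an unknown constant. The current time is $t=0$. The observed returns are

$$
r_i:=p(i\Delta)-p((i-1)\Delta)+\varepsilon_i-\varepsilon_{i-1},
$$

where $\varepsilon_i$ is the microstructure noise. For a function $f$ of past returns, let $\mathcal R(f):=E[(f-\sigma^2(0))^2]$. The optimal filter is

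$$
\sigma_*^2:=E[\sigma^2(0)\mid r_0,r_{-1},\dots],
$$

and $\mathcal R(f)-\mathcal R(\sigma^2_*)=E[(f-\sigma_*^2)^2]$. We make three assumptions.

**(H.1):** The model, consisting of the filtration, the increments of $p$, the volatility and the noise, is stationary under time shifts by multiples of $\Delta$.

**(H.2):** Each $\varepsilon_i$ is square integrable and $\mathcal F_{i\Delta}$-measurable. For a known integer $q\ge1$, it has zero conditional mean given $\mathcal F_{(i-q)\Delta}$ and all the increments of $p$.

**(H.3):** There are a closed set $K\subset\{z\in\mathbb C:\operatorname{Re}z\ge0\}$ and a countably additive measure $\nu$ on $K$, with values in the complex space $L^2(\mathcal F_0)$, such that

$$
\xi(t):=E[\sigma^2(t)\mid\mathcal F_0]=\int_K e^{-zt}\,\nu(dz),\qquad t\ge0 .
$$

We call $\xi$ the forward variance curve and say that the volatility has its *modes* in $K$. The size of $\nu$ on a set $A$ is measured by its semivariation

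$$
\|\nu\|(A):=\sup_{|\phi|\le1}\Big\|\int_A\phi\,d\nu\Big\|_{L^2}.
$$

The semivariation is finite, and $\int\phi_m\,d\nu\to0$ in $L^2$ whenever $\phi_m\to0$ pointwise and boundedly (Dunford and Schwartz, 1958, Section IV.10).

**Remark 2.1** (Examples). Assumption (H.3) holds with $K=[0,\infty)$ in the following cases, whatever the dependence between $\sigma$ and $W$.

(a) Let $\sigma^2(t)=v(Y(t))$ be square integrable, where $Y$ is a stationary reversible $(\mathcal F_t)$-Markov process with a strongly continuous semigroup. If $\Pi$ is the spectral resolution of minus its generator, take $\nu(A)=(\Pi(A)v)(Y(0))$. This covers functions of independent stationary scalar diffusions, as in the eigenfunction models of Andersen et al. (2004).

(b) Let $\sigma^2(t)=\bar v+\int_{-\infty}^tG(t-s)\,dM(s)$, where $M$ has stationary square integrable martingale increments. Suppose that $G\in L^2(0,\infty)$ and $G(t)=\int e^{-\lambda t}\gamma(d\lambda)$ for a positive measure $\gamma$. Put $G_A(t):=\int_Ae^{-\lambda t}\gamma(d\lambda)$ and

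$$
\nu(A):=\bar v\,\mathbf 1_A(0)+\int_{-\infty}^0G_A(-s)\,dM(s).
$$

Countable additivity follows from the Itô isometry, since $0\le G_A\le G$. This covers the model of Barndorff-Nielsen and Shephard (2001) with finite variance, and Volterra models with kernel $t^{H-1/2}e^{-t}$, $0<H<1/2$.

(c) Let $\sigma^2(t)=\exp\int_{-\infty}^tG(t-s)\,dW'(s)$, with $G$ as in (b) and $W'$ an $(\mathcal F_t)$-Brownian motion. The $j$th Wiener chaos kernel of $\xi(t)$, at $s_1,\dots,s_j<0$, is

$$
\frac{E[\sigma^2(0)]}{j!}\int e^{-(\lambda_1+\dots+\lambda_j)t}\prod_{l\le j}e^{\lambda_ls_l}\gamma(d\lambda_l).
$$

Replacing the first exponential by $\mathbf 1_A(\lambda_1+\dots+\lambda_j)$ defines $\nu(A)$, whose kernels are dominated by those of $\xi(0)$. This covers rough log-normal volatility.

We now construct proxies of $\sigma^2(0)$ from later returns. Following Zhou (1996), we remove the noise by cross products. One further term removes the drift:

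$$
s_i:=\frac{r_i}{\Delta}\Big(\sum_{|j|\le q}r_{i+j}-(2q+1)\,r_{i+q+1}\Big).
$$

For a real polynomial $Q(x)=\sum_{k=0}^mQ_kx^k$, write $\|Q\|_1:=\sum_k|Q_k|$ and set

$$
Z(i):=\sum_{k=0}^mQ_k\,s_{i+2q+1+k}.
$$

The variable $Z(i)$ becomes known $\tau:=m+3q+2$ sampling intervals after time $i\Delta$. Its bias is expressed through the function

$$
\psi(x):=\frac{-\log x}{x^{2q}(1-x)},
$$

which is holomorphic on $\mathbb C\setminus(-\infty,0]$ and satisfies $\psi\ge1$ on $(0,1]$.

**Theorem 2.2.** *Assume (H.2) and (H.3), with $|\operatorname{Im}z|<\pi/\Delta$ on $K$. Then*

$$
\beta:=E[Z(0)\mid\mathcal F_0]-\sigma^2(0)=\int_K\Big(\frac{Q(e^{-z\Delta})}{\psi(e^{-z\Delta})}-1\Big)\nu(dz). \tag{2}
$$

A small bias thus requires $Q$ to be close to $\psi$. A small variance requires $Q$ to have small coefficients. These aims conflict because $\psi$ is singular at the origin.

## 3. The estimator of volatility

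A *candidate* is a measurable real function of the last $n$ returns. Fix candidates $f_1,\dots,f_d$, a polynomial $Q$, a level $D>0$ and a step size $0<\eta\le D^{-2}$. Truncate the candidates to $[0,D]$, and let $f_j(i)$ be the value of the $j$th candidate on the returns up to $r_i$.

The estimator is a weighted average of the candidates, whose weights are updated every $\tau$ periods. Given weights $w_j(i)$ that sum to one, let

$$
y(i):=\sum_jw_j(i)f_j(i),\qquad v_j:=f_j(i)-y(i),\qquad u_j:=\eta\,(Z(i)-y(i))\,v_j ,
$$

and define the next weights, up to normalization, by

$$
w_j(i+\tau)\propto w_j(i)\Big(1+u_j+\frac{u_j^2}2-\frac{\eta v_j^2}{16}\Big). \tag{3}
$$

Let $y_k$ be the value of $y(0)$ when (3) is started from equal weights at $i=-k\tau$. With $N:=\lceil n/\tau\rceil$, the estimator is

$$
\widehat\sigma_n^2:=\frac1N\sum_{k=0}^{N-1}y_k. \tag{4}
$$

It is non-negative and depends only on the last $2n$ returns $r_{-2n+1},\dots,r_0$.

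The update (3) is a variant of the second-order rules of Cesa-Bianchi et al. (2007) and Wintenberger (2017), with the influence function of Catoni (2012). Averaging over starting times takes the place of a mixing condition, as in Han et al. (2023).

**Proposition 3.1.** *Assume (H.1), the hypotheses of Theorem 2.2 and $E[r_0^4]<\infty$. For candidates with values in $[0,D]$,*

$$
\mathcal R(\widehat\sigma_n^2)\le\min_j\mathcal R(f_j)+\frac{2\tau\log d}{\eta n}+2E[\beta^2]+2D^2E\Big[\Big(\eta(|Z(0)|+D)^2-\frac18\Big)_+\Big]. \tag{5}
$$

### 3.1. Asymptotic properties

The first theorem shows that the optimal filter can be learned at any fixed sampling frequency.

**Theorem 3.2.** *(i) The candidates and the parameters in (4) can be chosen, depending only on $n$, $q$ and $\Delta$, so that*

$$
\lim_{n\to\infty}E[(\widehat\sigma_n^2-\sigma_*^2)^2]=0
$$

*in every model that satisfies (H.1)–(H.3), $E[r_0^4]<\infty$ and $\sup_{z\in K}|\operatorname{Im}z|<\pi/\Delta$.*

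*(ii) No sequence of estimators has this property if $K=\{0,\pm\mathrm i\pi/\Delta\}$ is also allowed.*

Only oscillation is restricted in this theorem. The volatility may contain components that decay much faster than one sampling interval.

To obtain rates, fix $B>0$ and consider the models that satisfy (H.1)–(H.3) and

$$
E\exp(\sigma^2(0)/B)\le2,\qquad E\exp\big(|r_0|/\sqrt{B\Delta}\big)\le2. \tag{6}
$$

Let $\mathcal P_\Lambda$ be the class of these models with $K=[0,\Lambda]$ and $\|\nu\|(K)\le B$. For a class $\mathcal P$, the minimax excess risk is

$$
\mathcal E(n,d,\mathcal P):=\sup_{f_1,\dots,f_d}\ \inf_{\widehat y}\ \sup_{P\in\mathcal P}\Big\{\mathcal R(\widehat y)-\min_j\mathcal R(f_j)\Big\},
$$

where the infimum runs over all measurable functions of the last $2n$ returns.

**Theorem 3.3.** *Let $\Lambda>0$ and let $\alpha$ be given by (1). There is a constant $C$, depending only on $q$, $B$ and $\Lambda\Delta$, such that for all large $n$ and all $2\le d\le e^{n/\log n}$,*

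$$
(\log n)^{-C}\Big(\frac{\log d}n\Big)^{\alpha}\le\mathcal E(n,d,\mathcal P_\Lambda)\le(\log n)^{C}\Big(\frac{\log d}n\Big)^{\alpha}.
$$

*The upper bound is attained by (4), with a polynomial $Q$ that depends on $\Lambda\Delta$.*

The lower bound is proved with models of GARCH type, whose volatility receives its shocks at the sampling times. One might hope for a faster rate in classical diffusion models. The next theorem shows that the exponent is the same there, even when the model is known to be one of two.

**Theorem 3.4.** *For a constant $C$ as above and every large $n$, there are models $P^+,P^-\in\mathcal P_\Lambda$ and candidates $f_+,f_-$ with the following properties.*

*(i) Neither model has drift, noise or leverage. In each, $\sigma^2$ is an affine function of at most $(\log n)^2$ independent, bounded, stationary scalar diffusions.*

*(ii) $E^\pm[(f_\pm-\sigma_*^2)^2]\le Cn^{-2}$.*

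*(iii) Every function $\widehat y$ of the last $2n$ returns satisfies*

$$
\max_\pm E^\pm[(\widehat y-\sigma_*^2)^2]\ge(\log n)^{-C}n^{-\alpha}.
$$

Finally, for $H>0$, let $\mathcal P'_H$ be the class of models that satisfy (H.1)–(H.3) and (6) with $K=[0,\infty)$ and

$$
\|\nu\|([\lambda,\infty))\le B(1+\lambda\Delta)^{-H},\qquad\lambda\ge0.
$$

This is the order of the tail in Remark 2.1(b) for the rough kernel $t^{H-1/2}e^{-t}$.

**Theorem 3.5.** *There are constants $c,C>0$, depending only on $q$, $B$ and $H$, such that for all large $n$ and all $2\le d\le n$,*

$$
c(\log\log n)^{-2H}\le\mathcal E(n,d,\mathcal P_H')\le C(\log\log n)^{-2H}.
$$

*The upper bound is attained by (4) without knowledge of $H$.*

The lower bound of Theorem 3.5 also uses models of GARCH type. We do not prove an analogue of Theorem 3.4 for this class.

**Remark 3.6** (The exponent). The number $\alpha$ is the probability that a planar Brownian motion, started at the singularity $0$ of $\psi$, reaches the unit circle before the segment $[e^{-\Lambda\Delta},1]$. The bias is governed by the values of $Q$ on the segment, and the variance by its values on the circle. Some values are as follows.

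| Half-life of the fastest mode | $5\Delta$ | $\Delta$ | $\Delta/2$ | $\Delta/4$ | $\Delta/10$ |
|---|---|---|---|---|---|
| $\alpha$ | 0.96 | 0.78 | 0.59 | 0.31 | 0.04 |

**Remark 3.7** (Logarithmic infill). The upper bound of Theorem 3.3 holds with one constant for all $\Lambda\Delta\le1$, and $\alpha\ge1-\Lambda\Delta/\pi$. For fixed $\Lambda$, $B$ and $q$, a mesh $\Delta=O(1/\log n)$ therefore gives the rate $\log d/n$ of an observed response, up to powers of $\log n$.

**Remark 3.8** (Jumps). The upper bounds use only that $p(t)-bt$ has square integrable martingale increments with predictable quadratic variation $\int\sigma^2(t)\,dt$. They remain valid for prices with jumps if $\sigma^2$ is read as the total instantaneous variance.

## 4. Bandwidth selection

The Laplace estimator of Curato et al. (2018) depends on a damping rate, a convolution frequency and a bandwidth. The benchmark in their study under noise minimizes the mean squared error near the boundary. This is infeasible because it requires the true volatility.

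Replacing the true volatility by a single lead does not solve the problem. In a one-factor model with mean $\bar v$ and rate $\lambda>0$, formula (2) with $Q=1$ gives

$$
E[Z(0)\mid r_0,r_{-1},\dots]=\bar v+\frac{\sigma_*^2-\bar v}{\psi(e^{-\lambda\Delta})}.
$$

Least squares on this proxy thus aims at a shrunken filter. Its excess risk is $(1-1/\psi(e^{-\lambda\Delta}))^2\operatorname{Var}(\sigma_*^2)$, however long the sample.

Theorem 3.3 gives a feasible solution on $\mathcal P_\Lambda$. Take as candidates the Laplace estimators computed from the last $n$ returns, over a parameter grid of size polynomial in $n$. Fourier, kernel, GARCH and parametric filters may be added to the list. The mean squared error of (4) at the current time then exceeds that of the best candidate by at most $(\log n)^Cn^{-\alpha}$, in the presence of leverage and of noise satisfying (H.2).

## 5. Conclusions

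For the stationary models of Section 2 with finite fourth moments, a long history suffices to learn the optimal filter, provided the frequencies in the forward variance curve stay below the Nyquist frequency by some margin. Under exponential moment bounds, the cost of learning is polynomial with the exponent (1) when the modes are real and bounded. It is doubly logarithmic when they have a power tail.

The results are asymptotic, and we have not optimized the logarithmic factors or studied finite samples by simulation. Time-varying drift and adaptation to an unknown $\Lambda$ are not covered.

## Appendix A. Proofs

By rescaling time and prices, we take $\Delta=1$ and, where (6) is used, $B=4$. Condition (6) then holds whenever $\sigma^2\le3/2$ and $r_0$ is a mixture of centered normal variables with variances at most $3/2$.

We write $L:=\log n$ and assume that $n$ is large. The letters $c$ and $C$ stand for positive constants that may change from line to line. When there is no drift or noise, we write $I_i:=\int_{i-1}^i\sigma^2(t)\,dt$.

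**Proof of Theorem 2.2.** Let $i\ge2q+1$ and expand $s_i$. Its first factor contains $\varepsilon_{i-1}$ and $\varepsilon_i$. Its second factor contains $\varepsilon_{i-q-1}$, $\varepsilon_{i+q}$ and $\varepsilon_{i+q+1}$. All these indices are at least $q$, and indices from different factors differ by at least $q$. In each term that contains noise, apply (H.2) to the noise variable with the largest index. This shows that the term has zero mean given $\mathcal F_0$.

In the remaining term, the drift cancels from the second factor. Orthogonality of martingale increments then gives

$$
E[s_i\mid\mathcal F_0]=\int_{i-1}^i\xi(t)\,dt=\int_Ke^{-(i-1)z}\,\frac{1-e^{-z}}{z}\,\nu(dz).
$$

The integrals may be interchanged, as one sees by testing against bounded $\mathcal F_0$-measurable variables. Since $|\operatorname{Im}z|<\pi$, we have $-\log e^{-z}=z$. For $i=2q+1+k$, the integrand is therefore $e^{-kz}/\psi(e^{-z})$. Multiply by $Q_k$, sum over $k$, and subtract $\sigma^2(0)=\nu(K)$. □

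**Proof of Proposition 3.1.** Consider one update, at time $i$. Put

$$
a_j:=\frac{\eta v_j^2}{16}\le\frac1{16},\qquad e(i):=\frac{\eta D^2}2\Big(\eta(|Z(i)|+D)^2-\frac18\Big)_+ .
$$

Then $u_j^2/2-a_j\le e(i)$. Since $\sum_jw_j(i)u_j=0$, the normalizing constant in (3) is at most $1+e(i)$.

For real $u$ we have $1+u+u^2/2\ge1/2$ and $(1+u+u^2/2)(1-u+u^2/2)\ge1$. The second inequality gives $\log(1+u+u^2/2)\ge u-u^2/2$. Hence

$$
\log\Big(1+u_j+\frac{u_j^2}2-a_j\Big)\ge u_j-\frac{u_j^2}2+\log(1-2a_j)\ge u_j-\frac{u_j^2}2-3a_j .
$$

It follows that

$$
\log w_j(i+\tau)-\log w_j(i)\ge u_j-4a_j-2e(i). \tag{7}
$$

The weights $w_j(i)$ are $\mathcal F_i$-measurable. Let $\beta(i):=E[Z(i)\mid\mathcal F_i]-\sigma^2(i)$ and

$$
\ell_j(i):=(y(i)-\sigma^2(i))^2-(f_j(i)-\sigma^2(i))^2=2(\sigma^2(i)-y(i))v_j-v_j^2 .
$$

Then

$$
E[u_j-4a_j\mid\mathcal F_i]=\eta\Big(\frac{\ell_j(i)}2+\frac{v_j^2}4+\beta(i)v_j\Big)\ge\eta\Big(\frac{\ell_j(i)}2-\beta(i)^2\Big).
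$$

Start the recursion from equal weights at time $0$, and sum (7) over $i=0,\tau,\dots,(N-1)\tau$. The left side is at most $\log d$. By (H.1), $E[\ell_j(k\tau)]=\mathcal R(y_k)-\mathcal R(f_j)$. Taking expectations, we obtain

$$
\frac1N\sum_{k=0}^{N-1}\mathcal R(y_k)-\mathcal R(f_j)\le\frac{2\log d}{\eta N}+2E[\beta^2]+\frac4\eta E[e(0)].
$$

Convexity of $\mathcal R$ and $N\ge n/\tau$ give (5). □

**Proof of Theorem 3.2.** (i) Let $A_k$ be the closed sector $\{|x|\le1,\ |\arg x|\le\pi-1/k\}$, including the origin. Put

$$
\phi_k(x):=\Big(\frac{x}{x+1/k}\Big)^{2q+1}.
$$

The function $\psi\phi_k$, given the value $0$ at the origin, is continuous on $A_k$ and holomorphic in its interior. The complement of $A_k$ is connected. By Mergelyan's theorem, there is a polynomial $Q^{(k)}$ with $|Q^{(k)}-\psi\phi_k|\le1/k$ on $A_k$. Averaging $Q^{(k)}(x)$ with $\overline{Q^{(k)}(\bar x)}$, we may take its coefficients real.

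Fix a model, and choose $\omega\in[\pi/2,\pi)$ with $|\operatorname{Im}z|\le\omega$ on $K$. For large $k$, the points $e^{-z}$ with $z\in K$ lie in $A_k$. At these points, $|1/\psi|\le1$, $|\phi_k|\le(\sin\omega)^{-2q-1}$ and $\phi_k\to1$. By (2) and bounded convergence, the bias associated with $Q^{(k)}$ tends to zero in $L^2$.

For each $l$, choose a countable set that is dense, in the uniform norm, among the non-negative continuous functions on $\mathbb R^l$ with compact support. Regard its elements as functions of the last $l$ returns, and list all of them, for all $l$, as $f_1,f_2,\dots$. By martingale convergence, $\inf_j\mathcal R(f_j)=\mathcal R(\sigma_*^2)$ in every model.

Use $Q^{(k)}$, the candidates $f_1,\dots,f_k$, the level $D=1+\max_{j\le k}\sup f_j$ and the step size $\eta=n^{-1/2}$. Let $k=k(n)\to\infty$ so slowly that $k$, $\tau$, $D$, $\|Q^{(k)}\|_1$ and the memories of the candidates are all at most $L$. These choices do not depend on the model.

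Since $E[Z(0)^2]\le CL^2E[r_0^4]$, the second and fourth terms on the right of (5) are $O(L^4n^{-1/2})$. The third term tends to zero. Hence $\mathcal R(\widehat\sigma_n^2)\to\mathcal R(\sigma^2_*)$.

(ii) Let $U$ be a fair random sign, independent of $W$ and measurable with respect to every $\mathcal F_t$. Consider the two models without drift or noise in which

$$
\sigma_\pm^2(t)=3+U(\sin\pi t\pm\cos\pi t).
$$

A unit time shift changes $U$ into $-U$, so (H.1) holds. The modes are $0$ and $\pm\mathrm i\pi$.

In both models $I_i=3+(2/\pi)(-1)^{i-1}U$. Thus $U$ and the returns have the same joint law in the two models. By the law of large numbers, $U$ is a function of the past returns. The optimal filters are therefore $3+U$ and $3-U$, and no sequence converges to both. □

The lower bounds in Theorems 3.3 and 3.5 follow from one construction.

**Lemma A.1.** *Let $\mu$ be a finite signed measure with compact support in $(0,e^{-c/L}]$. Put*

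$$
g(t):=\int x^t\,\frac{-\log x}{1-x}\,\mu(dx),\qquad \mu_j:=\int x^j\mu(dx),\qquad A:=\int\frac{-\log x}{(1-x)^2}\,|\mu|(dx).
$$

*Suppose that $A\le1/2$. Suppose also that an integer $0\le k\le n/2$ satisfies $n2^{-k}(\sum_{j\ge0}|\mu_j|)^2\le c_0$, where $c_0>0$ is a small absolute constant. Then there are $2^{2^k}$ models satisfying (H.1)–(H.3) and (6), and as many candidates, with the following properties.*

*(i) In each model, $\nu$ is the unit mass at $0$ plus a measure of semivariation at most $A$, carried by $-\log(\operatorname{supp}\mu)$.*

*(ii) Every function $\widehat y$ of the last $2n$ returns satisfies $\mathcal R(\widehat y)-\min_j\mathcal R(f_j)\ge g(0)^2/8-n^{-2}$ in at least one of the models.*

**Proof.** Let $V_i$, $i\in\mathbb Z$, be independent Brownian motions on $[0,1]$. Put $\zeta_i:=\operatorname{sign}V_i(1)$ and $\pi_i:=(\zeta_{i-1},\dots,\zeta_{i-k})$. For each map $\kappa:\{-1,1\}^k\to\{-1,1\}$, define

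$$
\sigma^2(t):=1+\sum_{i\le t}\zeta_i\,\kappa(\pi_i)\,g(t-i). \tag{8}
$$

Then $|\sigma^2-1|\le A\le 1/2$. For $i-1\le t\le i$, let

$$
p(t)-p(i-1):=\sqrt{I_i}\;V_i\Big(I_i^{-1}\int_{i-1}^t\sigma^2(s)\,ds\Big).
$$

Let $\mathcal F_t$ be generated by the $V_j$ with $j<i$ and by the increments of $p$ up to $t$. The volatility on $[i-1,i)$ is known at time $i-1$. Hence $p$ has continuous martingale increments with quadratic variation $\int\sigma^2\,dt$, and $dp=\sigma\,dW$ for a Brownian motion $W$. We take zero noise, so $r_i=\sqrt{I_i}\,V_i(1)$ has sign $\zeta_i$. Assumptions (H.1), (H.2) and (6) hold.

The terms of (8) with $i\ge1$ have zero mean given $\mathcal F_0$. Therefore

$$
\xi(t)=1+\int x^t\Big(\sum_{i\le0}\zeta_i\kappa(\pi_i)x^{-i}\Big)\frac{-\log x}{1-x}\,\mu(dx),
$$

which proves (H.3) and (i).

As the candidate for $\kappa$, take (8) at $t=0$, restricted to $i>-n/2$. Its error in the model $\kappa$ is at most $Ae^{-cn/(2L)}\le1/n$. It remains to show that the risk of $\widehat y$, averaged over a uniformly distributed $\kappa$, is at least $g(0)^2/8$.

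Reveal to the estimator all the signs $\zeta_i$, $i\le0$, and all the values of $\kappa$ except $\kappa(\pi_0)$. Then $\sigma^2(0)$ equals a known quantity plus $\kappa(\pi_0)T$, where

$$
T:=\zeta_0g(0)+\sum_{i<0}\zeta_i\mathbf 1_{\{\pi_i=\pi_0\}}g(-i).
$$

Given the signs before time $0$, at least one of the two values of $\zeta_0$ gives $|T|\ge|g(0)|$.

Since $\int_j^{j+1}g(t)\,dt=\mu_j$, changing $\kappa(\pi_0)$ changes $I_i$ by at most $2\sum_{j\ge0}|\mu_j|\mathbf 1_{\{\pi_{i-1-j}=\pi_0\}}$. Given the signs, the $|r_i|$ are independent half-normal variables whose squared scales $I_i$ lie in $[1/2,3/2]$. By the Cauchy–Schwarz inequality, the Kullback–Leibler divergence between the two possible conditional laws of the data is at most

$$
C\Big(\sum_{j\ge0}|\mu_j|\Big)\sum_{-2n<i\le0}\ \sum_{j\ge0}|\mu_j|\mathbf 1_{\{\pi_{i-1-j}=\pi_0\}}.
$$

This bound does not involve $\zeta_0$. For every $i<0$, the event $\pi_i=\pi_0$ prescribes each of $k$ successive signs in terms of an earlier one, so it has probability $2^{-k}$. The bound therefore has mean at most $Cc_0\le1/4$.

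Thus, with probability at least $1/4$, the divergence is at most $1/2$ and $|T|\ge|g(0)|$. On this event, Pinsker's inequality shows that the two laws have common mass at least $1/2$. As $(y-T)^2+(y+T)^2\ge2T^2$ for every $y$, the conditional risk is at least $T^2/2$. □

**Proof of Theorem 3.3.** Put $n':=n/\log_2d$, so that $L\log2\le n'\le n$.

*Upper bound.* Let $Q$ be the polynomial of Lemma B.1, and let $M:=L^C(n')^{(1-\alpha)/2}\ge1$ be the bound on $\|Q\|_1$ given there. Take $D=L^2$ and $\eta=M^{-2}L^{-9}$.

Truncation increases the risk of a candidate by at most $E[\sigma^4(0)\mathbf 1_{\{\sigma^2(0)>D\}}]$, which is $O(n^{-2})$ by (6). By (2) and $\psi\ge1$, we have $E[\beta^2]\le L^C(n')^{-\alpha}$. Since $\tau\le2L^2$, we also have

$$
\frac{\tau\log d}{\eta n}\le \frac{L^CM^2}{n'}\le L^C(n')^{-\alpha}.
$$

Let $\bar r:=\max_{1\le i\le\tau}|r_i|$. Then $|Z(0)|\le CM\bar r^2$, so $\eta(|Z(0)|+D)^2\le CL^{-9}(\bar r^4+L^4)$. This is less than $1/8$ when $\bar r\le L^2$. By (6), $P(\bar r>L^2)\le2\tau e^{-L^2/2}$ and $E[\bar r^8]\le C\tau$. The last term of (5) is therefore $O(n^{-2})$, and the upper bound follows.

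*Lower bound.* Apply Lemma B.2 with $n'$ in place of $n$, and let $\mu$ put mass $L^{-4}c_j$ at $x_j$. There are at most $L^2$ atoms, and $x_j\le e^{-c/L}$. Hence $A\le C/L$.

Use (12) and the Cauchy–Schwarz inequality for the moments of order at most $L^3$, and the bound $x_j\le e^{-c/L}$ for the others. This gives

$$
\sum_{l\ge0}|\mu_l|\le CL^{-2}(n')^{-1/2}.
$$

For $k:=\lfloor\log_2\log_2d\rfloor$, we have $2^{2^k}\le d$ and $n2^{-k}\le2n'$. Lemma A.1 therefore applies, and its models belong to $\mathcal P_\Lambda$. Candidates may be repeated to bring their number to $d$. By (14) with $\phi(x)=1/(1-x)$, we have $|g(0)|\ge cL^{-10}(n')^{-\alpha/2}$, which proves the lower bound. □

**Proof of Theorem 3.4.** Let $J$, $\lambda_j$, $x_j$ and $c_j$ be as in Lemma B.2.

*Step 1: the models.* Let $\chi(y):=\min\{1,(L+1-|y|)_+\}$. With independent Brownian motions $W,W_1,\dots,W_J$, consider on $(-L-1,L+1)$ the diffusions

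$$
dY_j=-\lambda_jY_j\,dt+\sqrt{2\lambda_j}\,\chi(Y_j)\,dW_j.
$$

The scale density $\exp\int_0^yu\chi(u)^{-2}du$ is not integrable at either endpoint, so the endpoints are not reached. The speed density is proportional to

$$
\chi(y)^{-2}\exp\Big(-\int_0^yu\chi(u)^{-2}du\Big).
$$

This function equals $e^{-y^2/2}$ on $[-L,L]$, and its integral outside that interval is at most $2e^{-L^2/2}/L$. All the $Y_j$ therefore have the same stationary law. It is symmetric, lies within $Ce^{-L^2/2}$ of $\mathcal N(0,1)$ in total variation, and has variance $\varsigma^2\to1$.

Take the $Y_j$ stationary and independent. Under $P^\pm$, let $dp=\sigma\,dW$ with zero noise, where

$$
\sigma^2(t)=1+\sum_{j=1}^Ja_j^\pm Y_j(t),\qquad a_j^\pm:=L^{-11}\big(1\pm L^{-2}c_j\lambda_j^2\big)^{1/2}.
$$

Then $\sum_ja_j^\pm|Y_j|\le CL^{-8}$ and $\xi(t)=1+\sum_ja_j^\pm Y_j(0)e^{-\lambda_jt}$. Both models belong to $\mathcal P_\Lambda$, and (i) holds.

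*Step 2: the laws of the returns are close.* We prove two bounds for functions $\Phi$ with values in $[0,1]$. If $\Phi$ depends on the last $k\le2n$ returns, then

$$
|E^+\Phi-E^-\Phi|\le C\sqrt{k/n}, \tag{9}
$$

and

$$
E^+\Phi\le2E^-\Phi+Cn^{-2}. \tag{10}
$$

Couple each $Y_j$ with a stationary Ornstein–Uhlenbeck process $\bar Y_j$ of rate $\lambda_j$ and unit variance. Use a maximal coupling at time $-2n$ and the same Brownian motion afterwards. If the two processes start together, they agree until they leave $[-L,L]$. Borell's inequality on unit intervals shows that all pairs agree on $[-2n,0]$ outside an event of probability at most $CJne^{-L^2/4}\le n^{-2}$.

Let $\bar I_i$ be defined as $I_i$, with $\bar Y_j$ in place of $Y_j$. It is a stationary Gaussian sequence with mean one. Its autocovariances are

$$
\Gamma^\pm(0)=2\sum_j(a_j^\pm)^2\,\frac{\lambda_j-1+x_j}{\lambda_j^2},\qquad
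\Gamma^\pm(l)=\sum_j(a_j^\pm)^2\,\frac{(1-x_j)^2}{\lambda_j^2}\,x_j^{l-1},\quad l\ge1.
$$

Since $(a_j^+)^2-(a_j^-)^2=2L^{-24}c_j\lambda_j^2$, the bounds (12) and (13) give

$$
\sum_{l\ge0}(\Gamma^+(l)-\Gamma^-(l))^2\le CL^{-48}/n.
$$

Let $\Sigma^\pm$ be the covariance matrices of $k$ consecutive $\bar I_i$. The spectral density of $\bar Y_1$ is bounded below on $[-\pi,\pi]$, because $\lambda_1\in[\Lambda/2,\Lambda]$. Hence the eigenvalues of $\Sigma^\pm$ are at least $cL^{-22}$. The eigenvalues $\epsilon_i$ of $(\Sigma^-)^{-1/2}(\Sigma^+-\Sigma^-)(\Sigma^-)^{-1/2}$ therefore satisfy $\sum_i\epsilon_i^2\le CL^{-4}k/n$.

Under the first Gaussian law, the log-likelihood ratio with respect to the second is distributed as

$$
\frac12\sum_i\big(\epsilon_iX_i^2-\log(1+\epsilon_i)\big),
$$

where the $X_i$ are independent standard normal variables. Its mean is at most $C\sum_i\epsilon_i^2$, so Pinsker's inequality bounds the total variation distance by $C\sqrt{k/n}$. By Bernstein's inequality for weighted chi-square sums, it exceeds $\log2$ with probability at most $e^{-cL^2}$.

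This proves (9) and (10) for functions of the $\bar I_i$. The coupling extends them to functions of the $I_i$. They extend to functions of the returns because, given the $I_i$, the returns are independent $\mathcal N(0,I_i)$ variables in both models.

*Step 3: the filters have short memory.* For $y>0$, the generator of $Y_j$ applied to $y+1-e^{-y}$ is at most $-\lambda_j(y+\chi(y)^2e^{-y})\le-\lambda_j$. By symmetry, the mean time to reach $0$ from any point is at most $(L+2)/\lambda_j\le CL^2$.

Two copies of $Y_j$, started at $y$ and $y'$, can be coupled within this mean time. Run a third copy $Y^*$ from $\max(|y|,|y'|)$, and note that $-Y^*$ is also a copy. Let each of the first two copies move independently until it meets $Y^*$ or $-Y^*$, and follow that process afterwards. Both are at $0$ when $Y^*$ reaches $0$, and they can then move together.

Let $\ell:=\lceil L^5\rceil$. By Markov's inequality and a union bound, the laws of $Y(\ell)=(Y_j(\ell))_{j\le J}$ from any two starting points differ by at most $CJL^2/\ell\le C/L$ in total variation.

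By Bayes' formula, a block of $\ell$ returns updates the conditional law $\varrho$ of the state to $\varrho T/(\varrho T1)$, where

$$
T(y,dy'):=E_y[\Xi;\,Y(\ell)\in dy'].
$$

Here $\Xi$ is the product, over the block, of the ratios of the $\mathcal N(0,I_i)$ density to the $\mathcal N(0,1)$ density at $r_i$. If all $|r_i|\le L$, then $|\Xi-1|\le C\ell L^2L^{-8}\le C/L$. In the total variation norm, we therefore have

$$
\|(\varrho-\varrho')T\|\le (C/L)\|\varrho-\varrho'\|,\qquad\varrho T1\ge1/2 .
$$

Normalization multiplies the first bound by at most $4$. The update thus contracts distances by a factor of at most $1/2$.

Put $k:=\ell\lceil3L\rceil$ and $f_\pm:=E^\pm[\sigma^2(0)\mid r_{-k+1},\dots,r_0]$, defined everywhere by Bayes' formula. These functions take values in $[0,2]$. Under $P^\pm$, both $f_\pm$ and $\sigma_*^2$ come from the same $\lceil3L\rceil$ updates, applied to two laws of $Y(-k)$. Moreover, $2^{-3L}\le n^{-2}$, and the last $k$ returns all lie in $[-L,L]$ outside an event of probability at most $n^{-2}$. This proves (ii).

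*Step 4: the filters differ.* We have

$$
E^\pm[r_0^2f_\pm]=E^\pm[I_0\sigma^2(0)]=1+\varsigma^2\sum_j(a_j^\pm)^2\,\frac{1-x_j}{\lambda_j}.
$$

By (14) with $\phi(x)=1-x$, these two numbers differ by at least $cL^{-30}n^{-\alpha/2}$. On the other hand, truncating $r_0^2$ at $L^2$ and using (9) gives

$$
|E^+[r_0^2f_-]-E^-[r_0^2f_-]|\le CL^5n^{-1/2}.
$$

Since $\alpha<1$, it follows that $|E^+[r_0^2(f_+-f_-)]|\ge cL^{-30}n^{-\alpha/2}$. By the Cauchy–Schwarz inequality,

$$
E^+[(f_+-f_-)^2]\ge cL^{-60}n^{-\alpha}.
$$

We may assume that $\widehat y$ takes values in $[0,2]$, since truncation brings it closer to $\sigma_*^2$. Then (10) gives

$$
E^+[(f_+-f_-)^2]\le2E^+[(\widehat y-f_+)^2]+4E^-[(\widehat y-f_-)^2]+Cn^{-2}.
$$

Together with (ii), the last two displays prove (iii). □

**Proof of Theorem 3.5.** *Upper bound.* Multiplying the series of $x^{-2q}$ and $-\log x/(1-x)$ gives

$$
\psi(x)=\sum_{j\ge0}\psi_j(1-x)^j,\qquad0\le\psi_j\le(j+1)^{2q}.
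$$

Let $Q$ be the partial sum of degree $m:=\lceil\sqrt L\rceil$. Then $\|Q\|_1\le C3^m=n^{o(1)}$ and $0\le Q\le\psi$ on $(0,1]$. For $m^{-1/2}\le x\le1$,

$$
\psi(x)-Q(x)\le\sum_{j>m}(j+1)^{2q}e^{-j/\sqrt m}\le C/m.
$$

Split the integral (2) at $\frac12\log m$. This yields $\|\beta\|_{L^2}\le C/m+C(\log m)^{-H}$. Take $D=L^2$ and $\eta=n^{-1/2}$. The cost of truncation and the other remainder terms in (5) are then at most $n^{-1/2+o(1)}$. Since $\log m\sim\frac12\log\log n$, the upper bound follows.

*Lower bound.* Now let $m:=\lceil3L\rceil$. For a polynomial $Q$ of degree at most $m$, Markov's inequality for derivatives gives

$$
|Q(m^{-4})-Q(m^{-3})|\le\frac5m\sup_{[m^{-4},1/2]}|Q|.
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu'$ on $[m^{-4},1/2]$, of total variation at most $5/m$, such that $\int Q\,d\mu'=Q(m^{-4})-Q(m^{-3})$ for all these polynomials. With $\delta_x$ the unit mass at $x$ and $c_1>0$ a small constant, put

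$$
\mu:=c_1(\log m)^{-1-H}\big(\delta_{m^{-4}}-\delta_{m^{-3}}-\mu'\big).
$$

Then $\mu_j=0$ for $j\le m$, and $\sum_j|\mu_j|\le C2^{-m}\le Cn^{-2}$. Moreover,

$$
g(0)\sim c_1(\log m)^{-H},\qquad A\le8c_1(\log m)^{-H}.
$$

Apply Lemma A.1 with $k=0$. The modes of its two models are at most $4\log m$, so both models belong to $\mathcal P_H'$ if $c_1$ is small enough. Since $\log m\sim\log\log n$, the lower bound follows. □

## Appendix B. Auxiliary lemmas

Let $\theta:=2\arctan e^{-\Lambda/2}=\pi\alpha/2$ and

$$
x_\theta(s):=\frac{\cosh s-\cos\theta}{\cosh s+\cos\theta}. \tag{11}
$$

The function $\cosh$ maps the strip $|\operatorname{Im}s|<\pi/2$ onto the right half-plane, and identifies only $s$ and $-s$. Hence $x_\theta$ maps the strip onto the unit disc, and every even holomorphic function on the strip is a holomorphic function of $x_\theta(s)$. The real line is mapped onto $[e^{-\Lambda},1)$, because $x_\theta(0)=\tan^2(\theta/2)$.

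**Lemma B.1.** *For large $n$ and $1\le n'\le n$, there is a real polynomial $Q$ of degree at most $L^2$ such that*

$$
\sup_{[e^{-\Lambda},1]}|Q-\psi|\le L^C(n')^{-\alpha/2},\qquad\|Q\|_1\le L^C(n')^{(1-\alpha)/2}.
$$

*The constant $C$ and the threshold for $n$ depend only on $q$ and on an upper bound for $\Lambda$.*

**Proof.** Put $\rho:=e^{1/L}$, $\theta':=2\arctan e^{-(\Lambda+1/L)/2}$ and $\theta'':=\theta'-1/L$. Then $\theta-2/L\le\theta''\le\theta$. Write $x(s):=x_{\theta'}(s)$ and

$$
F(s):=\psi(\rho x(s))-\psi(\rho).
$$

On $|\operatorname{Im}s|\le\theta''$ we have $\operatorname{Re}\cosh s\ge\cos\theta''\ge\cos\theta'+c/L$. Hence $x(s)$ avoids $(-1,0]$ and $|x(s)|\ge c/L$. Also $|1-x(s)|\le2/\sinh|\operatorname{Re}s|$, and $\psi$ is Lipschitz near $1$. Thus $F$ is holomorphic on this strip, and $|F(s)|\le L^Ce^{-|\operatorname{Re}s|}$ there.

The Fourier transform $\widehat F(u):=\int_{\mathbb R}F(s)e^{-\mathrm ius}ds$ is real and even. Shifting the line of integration gives $|\widehat F(u)|\le L^Ce^{-\theta''|u|}$. Let $R:=(\log n')/\pi\le L$ and

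$$
F_R(s):=\frac1\pi\int_0^R\widehat F(u)\cos(us)\,du.
$$

On the real line,

$$
|F-F_R|\le L^Ce^{-\theta R}=L^C(n')^{-\alpha/2}.
$$

On the strip $|\operatorname{Im}s|<\pi/2$,

$$
|\psi(\rho)+F_R|\le L^Ce^{(\pi/2-\theta)R}=L^C(n')^{(1-\alpha)/2}=:M.
$$

Since $F_R$ is even, $\psi(\rho)+F_R(s)=\Psi(x(s))$ for a function $\Psi$ that is holomorphic on the unit disc and bounded by $M$. It is real on a real interval, so its Taylor coefficients are real.

As $s$ runs over the real line, $\rho x(s)$ covers $[e^{-\Lambda},1]$. Hence $\Psi(z/\rho)$ is within $L^C(n')^{-\alpha/2}$ of $\psi(z)$ on this interval. Its $k$th Taylor coefficient is at most $Me^{-k/L}$ in absolute value.

Let $Q$ be its Taylor polynomial of degree $\lfloor L^2\rfloor$. Then $\|Q\|_1\le2LM$. The discarded coefficients have absolute sum at most $2LM/n\le L^C(n')^{-\alpha/2}$. □

The next lemma is the dual statement. Its Blaschke product has zeros that accumulate geometrically, an idea that goes back to Newman (1964).

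**Lemma B.2.** *Fix $\Lambda>0$. For every large real $n$, there are $J\le L^2$ rates $\lambda_j\in[c/L,\Lambda]$, with $\lambda_1\ge\Lambda/2$, and real numbers $|c_j|\le2$, such that the points $x_j:=e^{-\lambda_j}$ satisfy*

$$
\sum_{l\ge0}\Big(\sum_jc_jx_j^l\Big)^2\le\frac4n, \tag{12}
$$

$$
\Big|\sum_jc_j\lambda_j\Big|\le Cn^{-1/2}, \tag{13}
$$

*and, for both $\phi(x)=1-x$ and $\phi(x)=1/(1-x)$,*

$$
\Big|\sum_jc_j\lambda_j\phi(x_j)\Big|\ge cL^{-6}n^{-\alpha/2}. \tag{14}
$$

**Proof.** The function $\lambda(s):=-\log x_\theta(s)$ decreases on $[0,\infty)$ from $\Lambda$ to $0$, and lies between two positive multiples of $e^{-s}$. Put

$$
h:=\frac{\pi^2}{L},\qquad J:=\Big\lceil\frac{\log L}h\Big\rceil,\qquad\lambda_j:=\lambda\big((j-\tfrac12)h\big).
$$

The stated bounds on $J$ and $\lambda_j$ follow. Consider

$$
\mathcal B(z):=\prod_{j=1}^J\frac{z-x_j}{1-x_jz},
$$

which has modulus one on the unit circle. We first bound its derivative at the zeros and its value at the origin.

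From (11),

$$
\frac{|x_i-x_j|}{1-x_ix_j}=\tanh\frac{|i-j|h}2\,\tanh\frac{(i+j-1)h}2.
$$

For fixed $j$, each positive integer occurs at most twice among the numbers $|i-j|$ and $i+j-1$ with $i\ne j$. Since $\int_0^\infty\log\tanh(t/2)\,dt=-\pi^2/4$, we get

$$
|\mathcal B'(x_j)|\ge\prod_{k\ge1}\tanh^2\frac{kh}2\ge e^{-\pi^2/(2h)}=n^{-1/2}. \tag{15}
$$

Next,

$$
\int_0^\infty\lambda(s)\,ds=\pi\Big(\frac\pi2-\theta\Big)=\frac{\pi^2}2(1-\alpha).
$$

Indeed, the integral vanishes at $\theta=\pi/2$. Its derivative in $\theta$ is $-\pi$, by the formula $\int_0^\infty(\cosh s+\cos a)^{-1}ds=a/\sin a$ at $a=\theta$ and $a=\pi-\theta$. Comparing the sum with the integral gives $\sum_j\lambda_j\ge(1-\alpha)L/2-C$. Thus $|\mathcal B(0)|\le Cn^{-(1-\alpha)/2}$.

On $[-1,0]$, the function $\mathcal B$ is real with constant sign, and $|\mathcal B(u)|\le|\mathcal B(0)|(1+e^\Lambda|u|)^J$. Therefore

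$$
|\mathcal B(u)|\le Cn^{-(1-\alpha)/2},\qquad-1/J\le u\le0. \tag{16}
$$

Choose $u_0\in(-1,0)$ such that $\int_{-1}^0(u-u_0)\mathcal B(u)^{-1}du=0$, and set

$$
c_j:=n^{-1/2}\,\frac{x_j-u_0}{\mathcal B'(x_j)}.
$$

By (15), $|c_j|\le2$. The residue theorem gives

$$
\sum_jc_jx_j^l=\frac{n^{-1/2}}{2\pi\mathrm i}\oint_{|z|=1}z^l\,\frac{z-u_0}{\mathcal B(z)}\,dz .
$$

These are Fourier coefficients of a function bounded by $2n^{-1/2}$, so Bessel's inequality yields (12).

Now let $\phi(z)$ be $1$, $1-z$ or $1/(1-z)$. Apply the residue theorem to $\phi(z)(z-u_0)\log z/\mathcal B(z)$ on the unit disc slit along $[-1,0]$. The function $\phi(z)\log z$ is bounded on the circle, and the logarithm jumps by $2\pi\mathrm i$ across the slit. Hence

$$
\Big|\sum_jc_j\lambda_j\phi(x_j)\Big|=n^{-1/2}\,\Big|\int_{-1}^0\frac{\phi(u)(u-u_0)}{\mathcal B(u)}\,du\Big|+O(n^{-1/2}).
$$

For $\phi=1$ the integral vanishes, which gives (13).

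For the other two functions, the choice of $u_0$ allows us to replace $\phi(u)$ by $\phi(u)-\phi(u_0)$. Both functions are monotone on $[-1,0]$ with $|\phi'|\ge1/4$, so the new integrand has constant sign. By (16), the integral has modulus at least

$$
cn^{(1-\alpha)/2}\int_{-1/J}^0(u-u_0)^2\,du\ge cJ^{-3}n^{(1-\alpha)/2}.
$$

Since $J\le L^2$ and $\alpha<1$, this proves (14). □

## References

Andersen, T.G., Bollerslev, T., Meddahi, N., 2004. Analytical evaluation of volatility forecasts. Int. Econ. Rev. 45, 1079–1110.

Barndorff-Nielsen, O.E., Shephard, N., 2001. Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. J. R. Stat. Soc. B 63, 167–241.

Brown, H.J., Grabovsky, Y., 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Catoni, O., 2012. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. Henri Poincaré Probab. Stat. 48, 1148–1185.

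Cesa-Bianchi, N., Mansour, Y., Stoltz, G., 2007. Improved second-order bounds for prediction with expert advice. Mach. Learn. 66, 321–352.

Curato, I.V., Mancino, M.E., Recchioni, M.C., 2018. Spot volatility estimation using the Laplace transform. Econom. Stat. 6, 22–43.

Dunford, N., Schwartz, J.T., 1958. Linear Operators, Part I. Interscience.

Fan, J., Wang, Y., 2008. Spot volatility estimation for high-frequency data. Stat. Interface 1, 279–288.

Fan, J., Zhang, C., 2003. A reexamination of diffusion estimators with applications to financial model validation. J. Am. Stat. Assoc. 98, 118–134.

Figueroa-López, J.E., Li, C., 2020. Optimal kernel estimation of spot volatility of stochastic differential equations. Stoch. Process. Appl. 130, 4693–4720.

Figueroa-López, J.E., Wu, B., 2024. Kernel estimation of spot volatility with microstructure noise using pre-averaging. Econom. Theory 40, 558–607.

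Foster, D.P., Nelson, D.B., 1996. Continuous record asymptotics for rolling sample variance estimators. Econometrica 64, 139–174.

Genon-Catalot, V., Jeantheau, T., Larédo, C., 2000. Stochastic volatility models as hidden Markov models and statistical applications. Bernoulli 6, 1051–1079.

Han, Y., Jana, S., Wu, Y., 2023. Optimal prediction of Markov chains with and without spectral gap. IEEE Trans. Inf. Theory 69, 3920–3959.

Hansen, L.P., Sargent, T.J., 1983. The dimensionality of the aliasing problem in models with rational spectral densities. Econometrica 51, 377–387.

Hansen, L.P., Scheinkman, J.A., 1995. Back to the future: generating moment implications for continuous-time Markov processes. Econometrica 63, 767–804.

Kristensen, D., 2010. Nonparametric filtering of the realized spot volatility: a kernel-based approach. Econom. Theory 26, 60–93.

Malliavin, P., Mancino, M.E., 2009. A Fourier transform method for nonparametric estimation of multivariate volatility. Ann. Stat. 37, 1983–2010.

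Mancino, M.E., Mariotti, T., Toscano, G., 2022. Asymptotic normality for the Fourier spot volatility estimator in the presence of microstructure noise. arXiv:2209.08967.

Morvai, G., Yakowitz, S., Györfi, L., 1996. Nonparametric inference for ergodic, stationary time series. Ann. Stat. 24, 370–379.

Nelson, D.B., Foster, D.P., 1994. Asymptotic filtering theory for univariate ARCH models. Econometrica 62, 1–41.

Newman, D.J., 1964. Rational approximation to |x|. Mich. Math. J. 11, 11–14.

Patton, A.J., 2011. Data-based ranking of realised volatility estimators. J. Econom. 161, 284–303.

Stanton, R., 1997. A nonparametric model of term structure dynamics and the market price of interest rate risk. J. Finance 52, 1973–2002.

Trefethen, L.N., 2020. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901–915.

Tsybakov, A.B., 2003. Optimal rates of aggregation. In: Learning Theory and Kernel Machines. Lecture Notes in Computer Science, 2777. Springer, pp. 303–313.

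Weissman, T., Ordentlich, E., Weinberger, M.J., Somekh-Baruch, A., Merhav, N., 2007. Universal filtering via prediction. IEEE Trans. Inf. Theory 53, 1253–1264.

Wintenberger, O., 2017. Optimal learning with Bernstein online aggregation. Mach. Learn. 106, 119–141.

Zhou, B., 1996. High-frequency data and volatility in foreign-exchange rates. J. Bus. Econ. Stat. 14, 45–52.
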